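\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}%
\setlength{\parsep}{0pt}\setlength{\leftmargin}{\parindent}%
\setlength{\itemindent}{-\parindent}}}{\end{list}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Var{{\rm Var}}
\def\MSE{{\rm MSE}}
\def\Bias{{\rm Bias}}
\def\KL{{\rm KL}}
\def\cP{{\cal P}}
\def\cK{{\cal K}}
\def\eps{\varepsilon}

\begin{document}

\title{Second-Order Optimal Estimation of the Maximum Mean\\ by Upper Confidence Bound Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk measurement, clinical trials and reinforcement learning all call for an estimate of the largest mean of $K$ systems. For the {\it largest-size average (LSA)} estimator based on $n$ samples from an upper confidence bound (UCB) policy, Zhang, Liu and Shi (2024) bounded the mean squared error (MSE) by $K^2\sigma_*^2/n+o(1/n)$, where $\sigma_*^2$ is the variance of the best system. We find the first two terms of this MSE exactly, with half as much exploration as they require, and show that less exploration does not suffice. We then determine the best expansion that any sampling policy and any estimator can achieve. In a wide range of parametric and nonparametric models it is $\sigma_*^2/n+(C^*+o(1))(\log n)/n^2$, where $C^*/\sigma_*^2$ is twice the Lai--Robbins constant for the number of inferior samples, and LSA attains it under a suitable UCB policy. Finally, we give one procedure whose MSE has the minimax order $K/n$, ties included, and whose second-order term for normal systems stays optimal for all bounded gaps of larger order than $n^{-1/2}$.
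\end{abstract}

\section{Introduction}

The maximum mean of several stochastic systems is the quantity of interest in many applications. A coherent risk measure is the largest expected loss over a set of scenarios (Lesnevski et al.\ 2007). A clinical trial is often expected to report the effect of the best treatment. In a Markov decision process, the value of a state is a maximum of expectations over actions (Chang et al.\ 2005). If the best system were known, one would spend all $n$ samples on it and obtain a mean squared error (MSE) of $\sigma_*^2/n$, with $\sigma_*^2$ the variance of that system. This paper determines how much must be added to this benchmark because the best system is unknown.

Much of the literature keeps the allocation of samples among the systems fixed. Blumenthal (1976) chose a common sample size sequentially so as to control the MSE, and van Hasselt (2013) analyzed cross-validation estimators. For given sample sizes, Nguyen et al.\ (2025) averaged over the plausibly best systems and matched or improved on the MSE of the best system's sample mean, up to logarithmic factors. To come close to $\sigma_*^2/n$, however, the allocation has to be adaptive.

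The work closest to ours is Zhang et al.\ (2024). They sampled by the upper confidence bound (UCB) policy of Auer et al.\ (2002) with a general exploration rate $\nu_n$, and introduced the {\it largest-size average (LSA)} estimator, which is the sample mean of the most sampled system. Suppose that the systems are sub-Gaussian with parameter $\bar\gamma$, that the best one is unique, and that $4\bar\gamma^2\log n\le\nu_n\le n^{1-\delta}$. Their Theorem 7 then gives, for LSA,
\begin{equation}\label{eq:ZLS}
|\Bias|=O\left(\frac{\nu_n}{n^{3/2}}\right),\qquad \Var\le\MSE\le\frac{K^2\sigma_*^2}{n}+o\left(\frac1n\right).
\end{equation}
They also proved a central limit theorem, remarked that the coefficient $K^2$ is not tight, and recommended a logarithmic $\nu_n$ on the basis of the bias bound. The bounds in (\ref{eq:ZLS}) do not reveal how the MSE depends on $\nu_n$, or whether another policy or estimator would do better.

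Data collected by UCB policies have been studied in detail from other angles. Han et al.\ (2024) and Chen and Lu (2025) established limit theorems for the sample sizes and sample means. Shin et al.\ (2021) gave general bounds on the bias and risk of adaptive sample means. Wang et al.\ (2026) obtained leading-order bias formulas, with a separate analysis for a uniquely best system. To our knowledge, neither a second-order expansion of the MSE for the maximum mean under UCB sampling nor a corresponding lower bound over all procedures is available.

Our results are also related to the theory of regret. Lai and Robbins (1985) and Burnetas and Katehakis (1996) showed that a policy with uniformly small regret must sample an inferior system $k$ about $(\log n)/\cK_k$ times, where $\cK_k$ is a Kullback--Leibler (KL) divergence. Building on Audibert et al.\ (2009), Fan and Glynn (2021) proved a sharp trade-off between the amount of exploration and the polynomial tail of the regret. The same mechanism is at work here. The additional difficulty is that the loss is an estimation error and the estimator is arbitrary, so the tail that a good procedure must have has to be deduced from its MSE.

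The contributions of the paper are the following.
\begin{itemize}
\item For the policy and estimator of Zhang et al.\ (2024), we sharpen (\ref{eq:ZLS}) to
\[
\MSE=\frac{\sigma_*^2}{n}+\bigg(2\sigma_*^2\sum_{k\ne k^*}\frac1{\Delta_k^2}+o(1)\bigg)\frac{\nu_n}{n^2},
\]
where the $\Delta_k$ are the gaps between the means. The remainder is explicit. The constant $4$ in the condition on $\nu_n$ is lowered to $2$, which is best possible.
\item We prove a lower bound on the second-order term that covers all sampling policies and all estimators, and we attain it with LSA. An optimal procedure explores twice as much as a regret-optimal one. For normal systems with a common variance, every logarithmic rate permitted in (\ref{eq:ZLS}) gives at least twice the optimal second-order term.
\item We allow the gaps to shrink or vanish. A single procedure is second-order optimal for normal systems whenever the gaps are bounded and $n\Delta_k^2\to\infty$. On every sub-Gaussian instance its MSE is at most a universal constant times $\bar\gamma^2K/n$, which is the minimax order.
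\end{itemize}

Section \ref{sec:problem} sets up the problem, and Section \ref{sec:approach} describes the policies and estimators. The results are stated in Section \ref{sec:theory} and evaluated on two examples in Section \ref{sec:num}. Section \ref{sec:concl} concludes, and the appendix contains the proofs.

\section{Problem and Backgrounds}\label{sec:problem}

An {\it instance} $F=(F_1,\ldots,F_K)$ consists of $K\ge2$ distributions, with means $\mu_k$ and variances $\sigma_k^2$. The $j$th sample from system $k$ is $X_{k,j}\sim F_k$, and all these variables are independent. We write $\bar X_k[s]$ for the average of the first $s$ samples from system $k$. The target is $\mu^*=\max_k\mu_k$, and $\Delta_k=\mu^*-\mu_k$. Let $k^*$ be a system with mean $\mu^*$; in subscripts we shorten $k^*$ to $*$.

\begin{assumption}\label{ass:sg}
For each $k$ there is $\gamma_k\in(0,\bar\gamma]$ such that $\E e^{\lambda(X_{k,1}-\mu_k)}\le e^{\gamma_k^2\lambda^2/2}$ for all $\lambda\in\R$.
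\end{assumption}

\begin{assumption}\label{ass:unique}
$\Delta_{\min}\triangleq\min_{k\ne k^*}\Delta_k>0$.
\end{assumption}

A {\it procedure} specifies, for each budget $n$, a sampling policy and an estimator $M_n$. In each of $n$ rounds the policy chooses a system on the basis of the past, possibly with randomization. The estimator is any function of the resulting history. Let $T_k=T_k(n)$ be the number of samples drawn from system $k$, and let $N=n-T_*$ be the number of inferior samples. We measure a procedure by its scaled excess MSE,
\[
R_n=R_n(F)\triangleq n^2\left\{\E(M_n-\mu^*)^2-\frac{\sigma_*^2}{n}\right\}.
\]
An average of $n-m$ samples from the best system has $R_n\sim\sigma_*^2m$ when $m=o(n)$. Thus $R_n/\sigma_*^2$ counts the samples lost by not knowing $k^*$. It is a deficiency in the sense of Hodges and Lehmann (1970).

Optimality depends on what is known about the distributions. For a distribution $G$ with mean $\mu(G)$ and cumulant generating function $\psi_G$, let $G^\theta(dx)=e^{\theta x-\psi_G(\theta)}G(dx)$, $\theta\in\R$, denote its exponential tilts.

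\begin{assumption}\label{ass:model}
Each $F_k$ belongs to a known class $\cP_k$. Every member of $\cP_k$ is sub-Gaussian with parameter $\bar\gamma$, and $\cP_k$ is closed under exponential tilting and under weak limits.
\end{assumption}

Examples are the normal distributions with a given variance, the normal distributions with variance in $[0,\bar\gamma^2]$, the Bernoulli distributions, and the class of all distributions on $[0,1]$. Define
\begin{equation}\label{eq:Cstar}
\cK_k=\inf\{\KL(F_k,G):G\in\cP_k,\ \mu(G)>\mu^*\},\qquad C^*(F)=2\sigma_*^2\sum_{k\ne k^*}\frac1{\cK_k},
\end{equation}
with $\inf\emptyset=\infty$. Sub-Gaussianity gives $\cK_k\ge\Delta_k^2/(2\bar\gamma^2)$, with equality when $\cP_k$ is the class of normal distributions with variance $\bar\gamma^2$.

\section{Upper Confidence Bound Procedures}\label{sec:approach}

\subsection{Sampling Policies}

The policies we analyze share the following form, in which $U_k(s,t)$ is an index computed in round $t$ from the first $s$ samples of system $k$.

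\medskip
\noindent{\bf Algorithm 1: Index Sampling Policy}
\begin{enumerate}
\item {\bf Initialization}: Sample every system once.
\item {\bf Repeat}: In round $t=K+1,\ldots,n$, sample a system that maximizes $U_k(T_k(t-1),t)$, breaking ties by a fixed rule.
\end{enumerate}

The {\it generalized UCB (GUCB)} policy of Zhang et al.\ (2024) uses
\begin{equation}\label{eq:gucb}
U_k(s,t)=\bar X_k[s]+\sqrt{2\nu_t/s}.
\end{equation}

The second index makes use of the classes $\cP_k$. It is a discretized form of the indices of Burnetas and Katehakis (1996) and Capp\'e et al.\ (2013), with the exploration doubled. Let $j_s=\lceil s^{1/4}\rceil$. The points $i/j_s$, for integers $|i|\le j_s^2$, cut $\R$ into $q_s=2j_s^2+2$ intervals. Let $D_s(G',G)=\sum_I G'(I)\log\{G'(I)/G(I)\}$, summed over these intervals. With $\hat F_{k,s}$ the empirical distribution of the first $s$ samples and $\sup\emptyset=-\infty$, set
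\begin{equation}\label{eq:kl}
\begin{split}
U_k(s,t)=\min\Big[&\bar X_k[s]+2\bar\gamma\sqrt{(\log t)/s},\\
&\sup\big\{\mu(G):G\in\cP_k,\ sD_s(\hat F_{k,s},G)\le2\log t+(q_s+2)\log(s+1)\big\}\Big].
\end{split}
\end{equation}

The third index is designed for small gaps, and unlike the first two it uses the budget $n$:
\begin{equation}\label{eq:hor}
U_k(s,t)=\bar X_k[s]+\bar\gamma\sqrt{\frac2s\,g\Big(\frac{n}{Ks}\Big)},\qquad g(x)=2\log_+x+3\log(1+\log_+x),
\end{equation}
where $\log_+x=\max(\log x,0)$. Dividing the budget by $s$ is due to Lai (1987), and dividing it by $K$ to Audibert and Bubeck (2009). M\'enard and Garivier (2017) combined the two devices to obtain regret that is both minimax and asymptotically optimal. Our function $g$ is tuned to the MSE instead.

\subsection{Large-Size Estimators}

Let $L_n=\{k:T_k\ge n/(2K)\}$. This set contains the most sampled system and accounts for at least half of the samples. A {\it large-size estimator} is any estimator of the form
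\[
M_n=\sum_{k\in L_n}w_k\bar X_k[T_k],
\]
where the weights are nonnegative, sum to one, and may depend on the data. We write $\bar\Delta=\sum_{k\in L_n}w_k\Delta_k$ for its selection error. LSA puts all the weight on a system with the largest $T_k$. The {\it pooled} estimator takes $w_k$ proportional to $T_k$, as Nguyen et al.\ (2025) do on a differently chosen set. The two estimators agree whenever $L_n$ has one element.

\section{Theoretical Analysis}\label{sec:theory}

We begin with a finite-sample inequality that holds for every policy. It reduces the analysis of the MSE to that of $N$ and $\bar\Delta$. We write $\|\cdot\|_p$ for the $L^p$ norm.

\begin{proposition}\label{prop:main}
Suppose that Assumptions \ref{ass:sg} and \ref{ass:unique} hold. Let $m\in[0,n/(4K)]$ and $v=\|N-m\|_2$. For every policy and every large-size estimator,
\[
\frac{n^2}{2}\E\bar\Delta^2-C\Big(v+\frac{m^2}{n}\Big)\le R_n-\sigma_*^2m\le2n^2\E\bar\Delta^2+C\Big(v+\frac{m^2}{n}\Big),
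\]
and $|\Bias(M_n)|\le Cv/n^{3/2}+\E\bar\Delta$, where $C$ depends only on $K$ and $\bar\gamma$.
\end{proposition}

The proof is in Section \ref{app:prop}. The proposition exhibits two costs. Each inferior sample adds $\sigma_*^2$ to $R_n$, and a probability $p$ of selecting a wrong system adds an amount of order $n^2p$. To keep $R_n$ logarithmic, $p$ must therefore be about $n^{-2}$, whereas about $n^{-1}$ is enough for regret.

\subsection{LSA Estimator under GUCB}

Let $H=\sum_{k\ne k^*}\Delta_k^{-2}$. The next theorem is proved in Section \ref{app:gucb}.

\begin{theorem}\label{thm:gucb}
Suppose that Assumptions \ref{ass:sg} and \ref{ass:unique} hold. Let $M_n$ be the LSA estimator under (\ref{eq:gucb}), with $\nu_n$ nondecreasing and $\nu_n=o(n)$.
\begin{enumerate}
\item[(a)] If $\nu_n\ge\gamma_*^2\log n$ for large $n$, then $n\,\MSE(M_n)$ and $n\,\Var(M_n)$ converge to $\sigma_*^2$.
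\item[(b)] Suppose that, for large $n$, $\nu_n\ge2\gamma_*^2\log n$ and $\nu_n/n$ is nonincreasing. Let $\rho_n=\nu_n^{-1/2}+(\nu_n/n)^{1/2}$, which tends to $0$. Then
\[
\MSE(M_n)=\frac{\sigma_*^2}{n}+\big\{2\sigma_*^2H+O(\rho_n)\big\}\frac{\nu_n}{n^2},\qquad|\Bias(M_n)|=O\Big(\rho_n\frac{\nu_n}{n^{3/2}}\Big),
\]
and $\Var(M_n)$ has the same expansion as the MSE.
\item[(c)] If $F_*$ is normal with $\sigma_*>0$, and $\nu_n=\alpha\sigma_*^2\log n$ with $0<\alpha<2$, then
\[
\MSE(M_n)=\frac{\sigma_*^2}{n}+n^{-\alpha+o(1)}.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:gucb} improves each bound in (\ref{eq:ZLS}). Monotonicity of $\nu_n$ is also used in the proofs of Zhang et al.\ (2024), and the condition on $\nu_n/n$ holds for logarithmic and power rates. Part (c) shows that the constants $1$ and $2$ in (a) and (b) cannot be reduced. Part (b) shows that exploration affects the MSE through the variance, the squared bias being of smaller order. The bias bound is a by-product, and we do not claim that it is sharp; see Wang et al.\ (2026) on the bias of the individual sample means.

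\subsection{The Optimal Second-Order Term}

Following the terminology of Lai and Robbins (1985), call a procedure {\it uniformly good} if, for every $F\in\cP_1\times\cdots\times\cP_K$ that satisfies Assumption \ref{ass:unique} and every $\eps>0$, we have $R_n(F)\le n^\eps$ for all large $n$. The requirement is imposed on each instance separately. It excludes only procedures whose $R_n$ is polynomially large along a subsequence at some instance.

As usual in estimation, the lower bound is stated locally, to allow for superefficiency at exceptional instances. Let $F^\theta$ be obtained from $F$ by replacing $F_*$ with its tilt $F_*^\theta$. Let $\Theta$ be the open interval of those $\theta$ for which $k^*$ remains the unique best system.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions \ref{ass:unique} and \ref{ass:model} hold. Every uniformly good procedure has the following properties.
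\begin{enumerate}
\item[(a)] For each $k\ne k^*$, $\liminf_{n\to\infty}\E T_k/\log n\ge2/\cK_k$.
\item[(b)] For every neighborhood $J\subset\Theta$ of $0$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in J}\frac{R_n(F^\theta)}{\log n}\ge C^*(F).
\]
\item[(c)] $\limsup_{n\to\infty}R_n(F^\theta)/\log n\ge C^*(F^\theta)$ for all $\theta\in\Theta$ outside a meager set, and in particular for a dense set of $\theta$.
\end{enumerate}
\end{theorem}

The proof, in Section \ref{app:lower}, uses the van Trees inequality twice. The first use shows that small errors already account for all of $\sigma_*^2/n$ up to $O(n^{-2})$. This leaves a probability of at most $n^{-2+o(1)}$ for a large error, and a change of measure then gives (a). The second use converts the inferior samples into MSE.

The bound is attained for every model that satisfies Assumption \ref{ass:model}, as we prove in Section \ref{app:kl}.

\begin{theorem}\label{thm:kl}
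Suppose that Assumptions \ref{ass:unique} and \ref{ass:model} hold, and let $M_n$ be the LSA estimator under (\ref{eq:kl}). Then $R_n(F^{\theta_n})/\log n\to C^*(F)$ for every sequence $\theta_n\to0$. In particular the procedure is uniformly good, and at $F$,
\[
\MSE(M_n)=\frac{\sigma_*^2}{n}+\bigg(2\sigma_*^2\sum_{k\ne k^*}\frac1{\cK_k}+o(1)\bigg)\frac{\log n}{n^2}.
\]
\end{theorem}

For normal systems with a known common variance $\sigma^2$, we have $C^*(F)=4\sigma^4H$. By Theorem \ref{thm:gucb}(b), LSA under GUCB with $\nu_n=2\sigma^2\log n$ already attains this constant. The smallest rate permitted in (\ref{eq:ZLS}) gives $8\sigma^4H$.

\subsection{Small Gaps and Ties}

We now let the instance vary with $n$. With $K$ and $\bar\gamma$ fixed, call a sequence of instances {\it separated} if its gaps are bounded and $n\Delta_{\min}^2\to\infty$, however slowly. For such a sequence put
\[
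\Lambda_n=\sum_{k\ne k^*}\frac{\bar\gamma^2}{\Delta_k^2}\log\frac{n\Delta_k^2}{\bar\gamma^2},
\]
and note that $\Lambda_n=o(n)$. The following result is proved in Section \ref{app:hor}.

\begin{theorem}\label{thm:hor}
Suppose that Assumption \ref{ass:sg} holds and that the index (\ref{eq:hor}) is used.
\begin{enumerate}
\item[(a)] Along every separated sequence, the LSA and pooled estimators both satisfy
\[
\MSE(M_n)=\frac{\sigma_*^2}{n}+\big(4\sigma_*^2+o(1)\big)\frac{\Lambda_n}{n^2}.
\]
\item[(b)] There is a universal constant $C$ such that, for all $K\ge2$, all $n\ge4K$ and all instances, with or without ties, the pooled estimator satisfies $\MSE(M_n)\le C\bar\gamma^2K/n$.
\end{enumerate}
\end{theorem}

Our last theorem, proved in Section \ref{app:horlower}, shows that the constant in (a) is optimal at every scale of the gaps, and that the order in (b) is optimal. Its second part follows from a standard two-point argument.

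\begin{theorem}\label{thm:horlower}
Consider normal systems with variance $\bar\gamma^2$.
\begin{enumerate}
\item[(a)] Suppose that a procedure has $\limsup R_n/\Lambda_n<\infty$ along every separated sequence. Fix a separated sequence and $\delta>0$. Let $\bar R_n$ be the supremum of $R_n$ over the instances obtained from the $n$th one by raising its best mean by at most $\delta\Delta_{\min}$. Then $\liminf\bar R_n/\Lambda_n\ge4\bar\gamma^2$.
\item[(b)] For every procedure and every $n$, some instance has $\MSE(M_n)\ge\bar\gamma^2K/(16n)$.
\end{enumerate}
\end{theorem}

\section{Numerical Illustration}\label{sec:num}

Table \ref{tab:const} lists the limit of $R_n/(\sigma_*^2\log n)$, the number of samples lost per unit of $\log n$, for two Bernoulli instances with $\bar\gamma^2=1/4$. The entries are computed from Theorems \ref{thm:gucb} and \ref{thm:kl} and are not simulation results. The first instance is taken from the clinical trial example of Zhang et al.\ (2024). Here $\nu_n=\log n$ is the smallest rate that their theorem covers.

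\begin{table}[h]
\centering
\caption{Asymptotic number of samples lost, divided by $\log n$}\label{tab:const}
\medskip
\begin{tabular}{lccc}
\hline
Means & GUCB, $\nu_n=\log n$ & GUCB, $\nu_n=\frac12\log n$ & Index (\ref{eq:kl}), optimal\\
\hline
$(0.3,0.3,0.3,0.5)$ & 150 & 75 & 72.9\\
$(0.02,0.02,0.02,0.05)$ & 6667 & 3333 & 494\\
\hline
\end{tabular}
\end{table}

In the first instance, halving the exploration rate brings GUCB within $3\%$ of the optimum. In the second, the sub-Gaussian parameter far exceeds the standard deviations, and the KL index gains a further factor of more than six.

\section{Conclusions}\label{sec:concl}

We have determined the MSE of the LSA estimator to second order and the least exploration for which the expansion holds. We have also shown that, with a suitable index, the second-order term is the best that any procedure can achieve. Not knowing the best system costs $2\sum_{k\ne k^*}(\log n)/\cK_k$ samples. A pooled version of LSA combines second-order optimality for normal systems with the minimax order $K/n$. We have not determined the exact risk when the gaps are of order $n^{-1/2}$.

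\appendix
\section{Appendix}

Let $S_k(s)=\sum_{j\le s}(X_{k,j}-\mu_k)$ and $W=\max_k\max_{s\le n}|S_k(s)|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We use four standard facts.
\begin{itemize}
\item (Maximal Hoeffding inequality.) For $x>0$ and either sign, $\P(\max_{j\le s}\pm S_k(j)\ge x)\le e^{-x^2/(2s\gamma_k^2)}$. Hence $\|W\|_4\le C\sqrt n$, with $C$ depending only on $K$ and $\bar\gamma$.
\item (Wald's identities.) Under any policy, $\E S_k(T_k)=0$ and $\E S_k(T_k)^2=\sigma_k^2\E T_k$.
\item (Change of measure; Garivier et al.\ 2019.) If $F$ and $F'$ differ only in system $k$, the KL divergence between the laws of the history is $\E_FT_k\cdot\KL(F_k,F_k')$. Consequently, for every event $A$ determined by the history,
\begin{equation}\label{eq:com}
\E_FT_k\cdot\KL(F_k,F_k')\ge\P_F(A)\log\frac1{\P_{F'}(A)}-\log2.
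\end{equation}
\item (Method of types; Cover and Thomas 2006, Section 11.2.) If $\hat P$ is the empirical distribution of $s$ independent draws from a distribution $P$ on $q$ points, then $\P(s\KL(\hat P,P)>u)\le(s+1)^qe^{-u}$.
\end{itemize}

\subsection{Lemmas}

\begin{lemma}\label{lem:index}
If the indices in Algorithm 1 are nondecreasing in $t$, then for $k\ne k^*$, every integer $s\ge2$ and every $x$,
\[
\P(T_k>s)\le\P(U_k(s,n)\ge x)+\P\Big(\inf_{r\ge1}U_*(r,s)<x\Big).
\]
Moreover, for $\nu,\eps>0$,
\[
\P\Big(\inf_{r\ge1}\big\{\bar X_*[r]+\sqrt{2\nu/r}\big\}<\mu^*-\eps\Big)\le\frac{\gamma_*^4}{\nu\eps^2}e^{-\nu/\gamma_*^2}.
\]
\end{lemma}

\begin{proof}
If $T_k>s$, the $(s+1)$th sample of system $k$ is drawn after the initialization, in a round $t\in(s,n]$. With $r=T_*(t-1)$ we then have $U_k(s,n)\ge U_k(s,t)\ge U_*(r,t)\ge U_*(r,s)$. This gives the first bound. By Hoeffding's inequality, the probability in the second is at most $\sum_{r\ge1}\exp\{-(\nu+\eps\sqrt{2\nu r})/\gamma_*^2\}$. Now use $\sum_{r\ge1}e^{-a\sqrt r}\le2/a^2$.
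\end{proof}

Part (i) of the next lemma is the van Trees inequality (see Gill and Levit 1995), arranged for adaptive samples.

\begin{lemma}\label{lem:vt}
Fix a policy, a statistic $M$ and a sub-Gaussian distribution $G$. Under $\P_\theta$, let system $k$ have distribution $G^\theta$, with mean $\mu(\theta)$ and variance $\sigma^2(\theta)$, and let the other systems be fixed. Then
\[
R(\theta)=n^2\E_\theta(M-\mu(\theta))^2-n\sigma^2(\theta)
\]
is lower semicontinuous. Let $p(\theta)=(2/\ell)\sin^2\{\pi(\theta-a)/\ell\}$ on an interval $[a,a+\ell]$.
\begin{enumerate}
\item[(i)] $\int pR\,d\theta\ge\int p\,\sigma^2\,\E_\theta(n-T_k)\,d\theta-4\pi^2/\ell^2$.
\item[(ii)] If $R\le B$ on the interval and $\mu(a)\ge x+d$ with $d>0$, then some $\theta$ in the interval has $\P_\theta(M\le x)\le(B+4\pi^2/\ell^2)/(nd)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of the history under $\P_\theta$ with respect to $\P_0$ is $\exp\{\theta\sum_{j\le T_k}X_{k,j}-T_k\psi_G(\theta)\}$. It is continuous in $\theta$, so Fatou's lemma gives the semicontinuity.

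For (i), we may assume that $M$ is bounded, since projecting it onto $[\mu(a),\mu(a+\ell)]$ does not increase $R$ on the interval. The score is $Z_\theta=\sum_{j\le T_k}(X_{k,j}-\mu(\theta))$, and $(\E_\theta M)'=\E_\theta(MZ_\theta)$. Differentiation under the expectation is valid because $T_k\le n$ and $G$ has all exponential moments. Put $Y=Z_\theta+p'/p$. Wald's identities, integration by parts and $\mu'=\sigma^2$ give
\[
\int p\,\E_\theta[(M-\mu)Y]=\int\big\{p\,(\E_\theta M)'+p'\,(\E_\theta M-\mu)\big\}=\int p\,\sigma^2,\qquad
\int p\,\E_\theta Y^2=\int p\,\sigma^2\,\E_\theta T_k+\frac{4\pi^2}{\ell^2}.
\]
Expanding $\int p\,\E_\theta\{n(M-\mu)-Y\}^2\ge0$ yields (i).

For (ii), let $M'=\max(M,x+d)$. Since $\mu(\theta)\ge x+d$ on the interval,
\[
(M-\mu(\theta))^2\ge(M'-\mu(\theta))^2+d^2\,{\bf1}\{M\le x\}.
\]
Applying (i) to $M'$ gives $B\ge-4\pi^2/\ell^2+n^2d^2\int p\,\P_\theta(M\le x)\,d\theta$, and (ii) follows.
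\end{proof}

The last lemma uses the method of mixtures of Robbins (1970).

\begin{lemma}\label{lem:mix}
Let $\bar\gamma=1$, $h>0$, and $\xi=\sup_{s\ge1}\big(\mu^*-\bar X_*[s]-\sqrt{2g(h/s)/s}\big)_+$. Then $\P(\xi>\eps)\le C(h\eps^2)^{-2}$ for all $\eps>0$, and $\|\xi\|_2\le Ch^{-1/2}$, with $C$ universal.
\end{lemma}

\begin{proof}
The process $Q_s=\int_\eps^\infty\exp\{-\lambda S_*(s)-\lambda^2s/2\}\lambda^{-5}\,d\lambda$ is a nonnegative supermartingale with $Q_0=\eps^{-4}/4$. If $\xi>\eps$, then for some $s$ we have $-S_*(s)\ge z\sqrt s$, where $z=b+w$, $b=\sqrt{2g(h/s)}$ and $w=\eps\sqrt s$. Restricting the integral to $z\le\lambda\sqrt s\le z+1$ gives
\[
Q_s\ge e^{-1/2}s^2\frac{e^{z^2/2}}{(1+z)^5}\ge e^{-1/2}s^2\,\frac{e^{b^2/2}}{(1+b)^5}\,\frac{e^{w^2/2}}{(1+w)^5}.
\]
The last factor is bounded below by a positive constant. With $l=\log_+(h/s)$, we have $e^{b^2/2}=e^{2l}(1+l)^3$ and $b^2\le10l$. Hence $Q_s\ge cs^2e^{2l}\ge ch^2$. The maximal inequality for nonnegative supermartingales gives the tail bound, and integrating it gives the bound on $\|\xi\|_2$.
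\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:prop}

All constants in this proof depend only on $K$ and $\bar\gamma$. Let $A=\{N<n/(2K)\}$ and $Z=S_*(T_*)$. On $A^c$ we have $N-m\ge n/(4K)$, so $\P(A^c)^{1/2}\le4Kv/n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E[W^2;A^c]\le Cv,\qquad\E[W;A^c]\le Cv/\sqrt n.
\end{equation}

On $A$ we have $L_n=\{k^*\}$, so $\bar\Delta=0$ and $M_n-\mu^*=Z/(n-N)$. Also $N$ and $m$ are at most $n/4$ there, so
\[
\frac{n^2}{(n-N)^2}=1+\frac{2m}{n}+O\Big(\frac{|N-m|}{n}+\frac{m^2}{n^2}\Big).
\]
Wald's identity, (\ref{eq:bad}) and $|\E N-m|\le v$ give $\E[Z^2;A]=\sigma_*^2(n-m)+O(v)$. Moreover $\E[Z^2|N-m|]\le\|W\|_4^2\,v\le Cnv$. Therefore
\[
n^2\E[(M_n-\mu^*)^2;A]=\sigma_*^2(n+m)+O(v+m^2/n).
\]
On $A^c$, write $M_n-\mu^*=\zeta-\bar\Delta$, where $|\zeta|\le2KW/n$. Then
\[
\bar\Delta^2/2-\zeta^2\le(M_n-\mu^*)^2\le2\bar\Delta^2+2\zeta^2,
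\]
and $n^2\E[\zeta^2;A^c]\le Cv$ by (\ref{eq:bad}). This proves the bounds on $R_n$.

Finally, since $\E Z=0$,
\[
\Bias(M_n)=\E\Big[\frac{Z(N-m)}{(n-N)(n-m)};A\Big]-\frac{\E[Z;A^c]}{n-m}+\E[\zeta;A^c]-\E\bar\Delta.
\]
Each of the first three terms is $O(v/n^{3/2})$, by the Cauchy--Schwarz inequality and (\ref{eq:bad}).\qed

\subsection{Proof of Theorem \ref{thm:gucb}}\label{app:gucb}

Suppose that $\nu_t\ge\alpha\gamma_*^2\log t$ for large $t$, where $\alpha>0$, and let $n$ be large. For $k\ne k^*$ put $m_k=2\nu_n/\Delta_k^2$. For an integer $s>m_k$, let $u=s-m_k$ and $\eps=\Delta_ku/(4s)$. Then
\[
\Delta_k-\sqrt{2\nu_n/s}=\Delta_k\big(1-\sqrt{m_k/s}\big)\ge2\eps.
\]
Lemma \ref{lem:index} with $x=\mu^*-\eps$ and Hoeffding's inequality give
\begin{equation}\label{eq:tail}
\P(T_k>s)\le e^{-cu^2/s}+\frac{Cs^{2-\alpha}}{u^2\log s}.
\end{equation}
Since $m_k=o(n)$, it follows that $\P(T_k\ge\delta n)=O(n^{-\alpha}/\log n)$ for every fixed $\delta>0$. Hence
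\begin{equation}\label{eq:sel}
\|N\|_2=o(n),\qquad\E\bar\Delta+\E\bar\Delta^2=O(n^{-\alpha}/\log n).
\end{equation}

{\bf Part (a).} Take $\alpha=1$, and $m=0$ in Proposition \ref{prop:main}. By (\ref{eq:sel}), $R_n=o(n)$ and the bias is $o(n^{-1/2})$.

{\bf Part (b).} Take $\alpha=2$ and $m=\sum_{k\ne k^*}m_k=2H\nu_n$. We show that $v=O(\rho_n\nu_n)$. By (\ref{eq:tail}),
\begin{equation}\label{eq:upperdev}
\E(T_k-m_k)_+^2\le4+3\sum_{m_k+1\le s\le n}(s-m_k)\P(T_k>s)=O(m_k+\log n)=O(\nu_n).
\end{equation}
In particular $\P(N>2m)=O(1/\nu_n)$, so the event $\{N>2m\}$ contributes $O(\nu_n)$ to $\E(m_k-T_k)_+^2$.

Now suppose that $N\le2m$ and $T_k<m_k$. Let $t$ be the last round in which system $k^*$ is sampled, and let $s=T_k(t-1)\le T_k$. Then $t\ge n-2m$ and $T_*-1\ge n/2$, so
\[
U_k(s,t)\le U_*(T_*-1,t)\le\mu^*+\eta,\qquad\eta=2W/n+2\sqrt{\nu_n/n}.
\]
Because $\nu_t/t\ge\nu_n/n$, we have $\sqrt{2\nu_t}\ge\Delta_k\sqrt{m_k}\,(1-2m/n)$. Subtracting $\mu_k$ in the last display and multiplying by $\sqrt s$ therefore gives
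\[
\Delta_k(\sqrt{m_k}-\sqrt s)\le\frac{|S_k(s)|}{\sqrt s}+\sqrt{m_k}\Big(\eta+\frac{2\Delta_km}{n}\Big).
\]
Define
\[
V=\max_{1\le j\le m_k}\Big\{\frac{|S_k(j)|}{\sqrt j}-\frac{\Delta_k}{2}\big(\sqrt{m_k}-\sqrt j\big)\Big\}_+.
\]
The terms with $j\ge m_k/4$ contribute $O(1)$ to $\E V^2$, by the maximal inequality. Each of the other terms has second moment at most $Ce^{-cm_k}$, by Hoeffding's inequality. Thus $\|V\|_2=O(1)$. On the event under consideration,
\[
m_k-T_k\le2\sqrt{m_k}\,(\sqrt{m_k}-\sqrt s)\le C\big(\sqrt{\nu_n}\,V+\nu_n\eta+\nu_n^2/n\big).
\]
Since $\|\eta\|_2=O(\sqrt{\nu_n/n})$, this and (\ref{eq:upperdev}) give $v=O(\rho_n\nu_n)$. Also $m^2/n=O(\rho_n\nu_n)$. Proposition \ref{prop:main} and (\ref{eq:sel}) now give the statements on the MSE and the bias. The squared bias is $O(\rho_n^2\nu_n^2/n^3)$, so the variance has the same expansion as the MSE.

{\bf Part (c).} We may take $\gamma_*=\sigma_*$. For $s\ge2m_k$, (\ref{eq:tail}) gives $\P(T_k>s)\le Cs^{-\alpha}$, and hence $\|N\|_2=O(n^{1-\alpha/2})$. Fix $k\ne k^*$. By the strong law of large numbers, there is $x$ with $\P(\inf_s\bar X_k[s]>x)\ge1/2$. The event $\{X_{*,1}\le x-\sqrt{2\nu_n}\}$ is independent of this one and has probability $n^{-\alpha+o(1)}$. When both occur, system $k^*$ is sampled only once, so $\bar\Delta\ge\Delta_{\min}$. Together with (\ref{eq:sel}), this shows that $n^2\E\bar\Delta^2=n^{2-\alpha+o(1)}$. As $2-\alpha>1-\alpha/2$, Proposition \ref{prop:main} with $m=0$ gives $R_n=n^{2-\alpha+o(1)}$.\qed

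\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

{\bf Part (a).} We may assume $\cK_k<\infty$. Choose $G\in\cP_k$ with $\mu(G)>\mu^*$ and $\KL(F_k,G)<\infty$, and fix $\eps,\eta\in(0,1)$. For $\lambda\in[0,\eta]$, let $F'_\lambda$ be the instance obtained from $F$ by replacing $F_k$ with $G^\lambda$. Its unique best system is $k$. The sets
\[
A_j=\{\lambda\in[0,\eta]:R_n(F'_\lambda)\le n^\eps\text{ for all }n\ge j\}
\]
are closed by Lemma \ref{lem:vt}, and they cover $[0,\eta]$ because the procedure is uniformly good. By Baire's theorem, one of them contains an interval of positive length. Apply Lemma \ref{lem:vt}(ii) on that interval, with $d=(\mu(G)-\mu^*)/2$ and $x=\mu^*+d$. We obtain $\lambda_n\in[0,\eta]$ such that
\[
\P_{F'_{\lambda_n}}(M_n\le x)=O(n^{-2+\eps}).
\]
Under $F$ the MSE tends to $0$, so $\P_F(M_n\le x)\to1$. By (\ref{eq:com}),
\[
\liminf_{n\to\infty}\frac{\E_FT_k}{\log n}\ge\frac{2-\eps}{\sup_{0\le\lambda\le\eta}\KL(F_k,G^\lambda)}.
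\]
Furthermore,
\begin{equation}\label{eq:tilt}
\KL(F_k,G^\lambda)=\KL(F_k,G)-\lambda\mu_k+\psi_G(\lambda)\to\KL(F_k,G)\quad\text{as }\lambda\to0.
\end{equation}
Let $\eps,\eta\to0$ and optimize over $G$ to obtain (a).

{\bf Part (b).} Take $[-\delta,\delta]\subset J$, and let $p$ be the density of Lemma \ref{lem:vt} on this interval. Apply Lemma \ref{lem:vt}(i) to system $k^*$, then Fatou's lemma, and then part (a) at each $F^\theta$. This gives
\[
\liminf_{n\to\infty}\sup_{\theta\in J}\frac{R_n(F^\theta)}{\log n}\ge\liminf_{n\to\infty}\int p(\theta)\sigma^2(\theta)\frac{\E_\theta N}{\log n}\,d\theta\ge\inf_{|\theta|\le\delta}C^*(F^\theta).
\]
Every $G$ that is feasible in (\ref{eq:Cstar}) at $\theta=0$ remains feasible for small $|\theta|$, and $\sigma^2(\theta)$ is continuous. Hence $\liminf_{\theta\to0}C^*(F^\theta)\ge C^*(F)$. Let $\delta\to0$.

{\bf Part (c).} For rational $y$ and integer $j$, the set $B_{y,j}=\{\theta\in\Theta:R_n(F^\theta)\le y\log n\text{ for all }n\ge j\}$ is closed in $\Theta$. If the claimed inequality fails at $\theta$, then $\theta\in B_{y,j}$ for some $j$ and some rational $y<C^*(F^\theta)$. By part (b) applied at $F^\theta$, the point $\theta$ is not interior to $B_{y,j}$. The exceptional set is thus contained in the union of the boundaries of countably many closed sets, and each such boundary is nowhere dense.\qed

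\subsection{Proof of Theorem \ref{thm:kl}}\label{app:kl}

{\bf Step 1: tail bounds.} Consider any instance of the model with a unique best system. By the method of types, the probability that $G=F_*$ violates the constraint in the definition of $U_*(r,s)$ is at most $s^{-2}(r+1)^{-2}$. Sum over $r$ and use Lemma \ref{lem:index} with $\nu=2\bar\gamma^2\log s$. For $s\ge2$ and $\eps>0$ we get
\begin{equation}\label{eq:kltail}
\P(T_k>s)\le\P(U_k(s,n)\ge\mu^*-\eps)+(1+\bar\gamma^2/\eps^2)s^{-2}.
\end{equation}
Take $\eps=\Delta_k/3$ and apply Hoeffding's inequality to the first term of the minimum in (\ref{eq:kl}). This gives
\begin{equation}\label{eq:kltail2}
\P(T_k>s)\le Cs^{-2}\quad\text{for }s\ge a_0\log n,
\end{equation}
where $a_0$ and $C$ depend only on $\bar\gamma$ and a lower bound on the gaps.

From now on, probabilities refer to $F^{\theta_n}$, while $\mu^*$ and $\cK_k$ refer to $F$. Fix $k\ne k^*$. Its distribution $F_k$ does not depend on $n$. Steps 2 and 3 show that $T_k/\log n\to2/\cK_k$ in probability.

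{\bf Step 2: upper bound on $T_k$.} Let $a>2/\cK_k$ and choose $\kappa\in(2/a,\cK_k)$. Put
\[
V_s=\sup\{\mu(G):G\in\cP_k,\ D_s(\hat F_{k,s},G)\le\kappa\}.
\]
We claim that $\limsup_sV_s<\mu^*$ on the almost sure event that $\hat F_{k,s}$ converges weakly to $F_k$. Otherwise, along a subsequence there are $G_s\in\cP_k$ with $D_s(\hat F_{k,s},G_s)\le\kappa$ and $\mu(G_s)\to y\in[\mu^*,\infty]$. Let $f$ be continuous with compact support. It is the uniform limit of functions $f_s$ that are constant on the intervals defining $D_s$. Jensen's inequality gives $\int f_s\,d\hat F_{k,s}-\log\int e^{f_s}dG_s\le D_s(\hat F_{k,s},G_s)$, and so
\begin{equation}\label{eq:dv}
\int f\,dF_k-\log\int e^f\,dG_s\le\kappa+o(1).
\end{equation}
The variances of the $G_s$ are at most $\bar\gamma^2$. If $y=\infty$, then $\int e^fdG_s\to1$, and (\ref{eq:dv}) gives $\int f\,dF_k\le\kappa$ for every such $f$, which is impossible. So $y<\infty$, and the $G_s$ have bounded second moments. A further subsequence converges weakly to some $G\in\cP_k$ with $\mu(G)=y$.

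The Donsker--Varadhan formula (Dupuis and Ellis 1997, Lemma 1.4.3) states that $\KL(F_k,G)$ is the supremum of $\int f\,dF_k-\log\int e^fdG$ over bounded continuous $f$. By bounded convergence, compactly supported $f$ suffice. Hence (\ref{eq:dv}) gives $\KL(F_k,G)\le\kappa$. As $F_k\ll G$ and $\mu_k<y$, the distribution $G$ is not a point mass. Thus $\mu(G^\lambda)>\mu^*$ for all $\lambda>0$, and (\ref{eq:tilt}) gives $\cK_k\le\kappa$. This contradiction proves the claim.

Take $s=\lfloor a\log n\rfloor$. Since $(q_s+2)\log(s+1)=o(s)$, we have $U_k(s,n)\le V_s$ for large $n$. The best mean of $F^{\theta_n}$ tends to $\mu^*$, so (\ref{eq:kltail}) gives
\[
\limsup_{n\to\infty}\P(T_k>a\log n)\le\P\Big(\limsup_{s\to\infty}V_s\ge\mu^*-2\eps\Big).
\]
The right-hand side tends to $0$ as $\eps\to0$.

{\bf Step 3: lower bound on $T_k$.} This is the argument of Lai and Robbins (1985). Let $0<a<2/\cK_k$. Choose $G\in\cP_k$ with $\mu(G)>\mu^*$, and $b$, such that $a\KL(F_k,G)<b<2$. Let $\P'$ refer to $F^{\theta_n}$ with $F_k$ replaced by $G$. For large $n$, system $k$ is the unique best one under $\P'$, and the gaps are bounded away from $0$. If $T_k\le a\log n$, some other system has more than $n/(2K)$ samples. So (\ref{eq:kltail2}) gives $\P'(T_k\le a\log n)=O(n^{-2})$. With $\Xi_s=\sum_{j\le s}\log(dF_k/dG)(X_{k,j})$, a change of measure yields
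\[
\P(T_k\le a\log n)\le\P\Big(\max_{s\le a\log n}\Xi_s>b\log n\Big)+n^b\,\P'(T_k\le a\log n).
\]
The first term tends to $0$ by the strong law of large numbers, and the second because $b<2$.

{\bf Step 4: conclusion.} Enlarge $a_0$ so that $a_0>2/\cK_k$. By bounded convergence, $\min(T_k/\log n,a_0)\to2/\cK_k$ in $L^2$. By (\ref{eq:kltail2}) and $T_k\le n$, we have $\E(T_k-a_0\log n)_+^2=O(\log n)$. Hence $v=o(\log n)$ for $m=2\sum_{k\ne k^*}(\log n)/\cK_k$. Also $n^2\E\bar\Delta^2=O(1)$ by (\ref{eq:kltail2}). The variance of $F_*^{\theta_n}$ tends to $\sigma_*^2$, so Proposition \ref{prop:main} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:hor}}\label{app:hor}

By rescaling, assume $\bar\gamma=1$. Write $U_k(s)$ for the index, put $h=n/K$, and let $\xi$ be as in Lemma \ref{lem:mix}. For $\eps\in(0,1/4]$ and a system with $h\Delta_k^2\ge1$, define
\[
\tau_k=\min\{s\ge1:U_k(s)<\mu^*-\eps\Delta_k\},\qquad s_k=\frac{1+2g(h\Delta_k^2)}{(1-2\eps)^2\Delta_k^2}.
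\]
On $\{\xi\le\eps\Delta_k\}$ the index of system $k^*$ always exceeds $U_k(\tau_k)$, so $T_k\le\tau_k$. For an integer $s\ge s_k$ we have $h/s\le h\Delta_k^2$, and hence $U_k(s)\le\bar X_k[s]+(1-2\eps)\Delta_k$. Thus $\P(\tau_k>s)\le e^{-s\eps^2\Delta_k^2/2}$. Comparison with an exponential variable gives
\begin{equation}\label{eq:tau}
\|(\tau_k-1-s_k)_+\|_2\le3(\eps\Delta_k)^{-2}.
\end{equation}

{\bf Part (a).} Put $m_k=4\Delta_k^{-2}\log(n\Delta_k^2)$ and $m=\sum_{k\ne k^*}m_k=4\Lambda_n$. Along a separated sequence,
\[
m_k=o(n),\qquad1+\Delta_k^{-2}=o(m_k),\qquad\frac{s_k}{m_k}\to\frac1{(1-2\eps)^2},\qquad\frac{2g(h/m_k)}{\Delta_k^2m_k}\to1.
\]
We have $(T_k-m_k)_+\le(\tau_k-m_k)_++n{\bf1}\{\xi>\eps\Delta_k\}$. By Lemma \ref{lem:mix}, the last term has $L^2$ norm $O(\Delta_k^{-2})$. Using (\ref{eq:tau}) and then letting $\eps\to0$, we obtain $\|(T_k-m_k)_+\|_2=o(m_k)$.

In particular $N/n\to0$ in probability. With probability tending to $1$ we therefore have $T_*-1\ge n/2\ge h$ and $2W/n\le\eps\Delta_k$. In that case the index of system $k^*$, in the last round in which it is sampled, equals $\bar X_*[T_*-1]\le\mu^*+\eps\Delta_k$. It follows that
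\begin{equation}\label{eq:low}
U_k(s)\le\mu_k+(1+\eps)\Delta_k\quad\text{for some }s\le T_k.
\end{equation}
On the other hand, apply the maximal inequality on the blocks $2^{-j-1}m_k<s\le2^{-j}m_k$. Since $g$ is nondecreasing and $g(x)\ge2\log x$,
\[
\P\Big(|S_k(s)|>\eps\sqrt{2s\,g(h/s)}\text{ for some }s\le m_k\Big)\le2\sum_{j\ge0}\Big(\frac{2^jh}{m_k}\Big)^{-\eps^2}\to0.
\]
Outside this event, $U_k(s)\ge\mu_k+(1-\eps)\sqrt{2g(h/m_k)/s}$ for all $s\le m_k$. Comparing with (\ref{eq:low}), with probability tending to $1$,
\[
T_k\ge\min\Big\{m_k,\ \Big(\frac{1-\eps}{1+\eps}\Big)^2\frac{2g(h/m_k)}{\Delta_k^2}\Big\}.
\]
As $\eps$ is arbitrary, $\|(m_k-T_k)_+\|_2=o(m_k)$. Hence $v=o(m)$.

Finally take $\eps=1/4$. For large $n$ we have $1+s_k\le n/(4K)$. Lemma \ref{lem:mix}, (\ref{eq:tau}) and Markov's inequality then give
\[
\P(k\in L_n)\le\P(\xi>\Delta_k/4)+\P\big(\tau_k\ge n/(2K)\big)\le C(n\Delta_k^2)^{-2}.
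\]
Thus $n^2\E\bar\Delta^2\le C\sum_{k\ne k^*}\Delta_k^{-2}=o(m)$. Since also $m^2/n=o(m)$, Proposition \ref{prop:main} gives (a).

{\bf Part (b).} Here $k^*$ is any best system, $\eps=1/4$, and all constants are universal. The systems in $L_n$ hold at least $n/2$ samples, and each of them has $T_k\ge2$. Therefore
\[
|M_n-\mu^*|\le\frac2n\sum_k|S_k(T_k)|+\frac4n\sum_k\Delta_k(T_k-1).
\]
By Wald's identity, the first sum has $L^2$ norm at most $\sum_k\sqrt{\E T_k}\le\sqrt{Kn}$. We split the second sum as in Lattimore and Szepesv\'ari (2020, Chapter 9), according to whether $\Delta_k\le\max(4\xi,h^{-1/2})$:
\[
\sum_k\Delta_k(T_k-1)\le n(4\xi+h^{-1/2})+\sum_{k:\,h\Delta_k^2\ge1}\Delta_k(\tau_k-1).
\]
By (\ref{eq:tau}), $\Delta_k\|\tau_k-1\|_2\le C\{1+g(h\Delta_k^2)\}/\Delta_k\le C\sqrt h$, because $(1+g(x))/\sqrt x$ is bounded on $[1,\infty)$. With Lemma \ref{lem:mix}, the second sum has $L^2$ norm at most $C(n/\sqrt h+K\sqrt h)=2C\sqrt{Kn}$. This proves (b).\qed

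\subsection{Proof of Theorem \ref{thm:horlower}}\label{app:horlower}

Assume $\bar\gamma=1$, so that tilting by $\theta$ shifts the mean by $\theta$.

{\bf Part (a).} Write $F$ for the $n$th instance. Fix $k\ne k^*$ and any sequence $\theta_n\in[0,\delta\Delta_{\min}]$. Consider the instances obtained from $F^{\theta_n}$ by moving the mean of system $k$ into $[\mu^*+3\delta\Delta_k,\mu^*+4\delta\Delta_k]$. Their best system is $k$, and their gaps are bounded and at least $2\delta\Delta_k$. Any choice of one of them for each $n$ is thus a separated sequence. The function $y\mapsto y^{-1}\log(ny)$ decreases for $ny\ge e$. By the hypothesis, $R_n\le C\Delta_k^{-2}\log(n\Delta_k^2)$ uniformly over these instances for large $n$.

Apply Lemma \ref{lem:vt}(ii) with $x=\mu^*+2\delta\Delta_k$ and $d=\ell=\delta\Delta_k$. One of these instances, say $F'$, has
\[
\P_{F'}(M_n\le x)\le C\,\frac{\log(n\Delta_k^2)}{(n\Delta_k^2)^2}.
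\]
The sequence $F^{\theta_n}$ is also separated, so its MSE is $O(1/n)$. Its best mean is at most $x-\delta\Delta_k$, so under it $\P(M_n\le x)\to1$. Since $\KL(F_k,F_k')\le(1+4\delta)^2\Delta_k^2/2$, (\ref{eq:com}) gives
\[
\E_{F^{\theta_n}}T_k\ge\frac{4-o(1)}{(1+4\delta)^2}\,\frac{\log(n\Delta_k^2)}{\Delta_k^2}.
\]
The sequence $\theta_n$ was arbitrary, so this holds uniformly in $\theta\in[0,\delta\Delta_{\min}]$. Apply Lemma \ref{lem:vt}(i) to system $k^*$ on this interval. As $\Delta_{\min}^{-2}=o(\Lambda_n)$, we obtain $\liminf\bar R_n/\Lambda_n\ge4/(1+4\delta)^2$. Decreasing $\delta$ does not increase $\bar R_n$, so we may let $\delta\to0$ on the right.

{\bf Part (b).} When all means are $0$, some system $k$ has $\E T_k\le n/K$. Raise its mean to $d=\sqrt{K/n}$. The KL divergence between the two laws of the history is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In one of the two instances, the error is therefore at least $d/2$ with probability at least $1/4$, and the MSE is at least $d^2/16$.\qed

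\section*{References}

\begin{hangref}
\item Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. {\it Conference on Learning Theory}.
\item Audibert, J.-Y., R. Munos, C. Szepesv\'ari. 2009. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. {\it Theoretical Computer Science}, {\bf 410(19)}, 1876-1902.
\item Auer, P., N. Cesa-Bianchi, P. Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. {\it Machine Learning}, {\bf 47(2-3)}, 235-256.
\item Blumenthal, S. 1976. Sequential estimation of the largest normal mean when the variance is known. {\it Annals of Statistics}, {\bf 4(6)}, 1077-1087.
\item Burnetas, A. N., M. N. Katehakis. 1996. Optimal adaptive policies for sequential allocation problems. {\it Advances in Applied Mathematics}, {\bf 17(2)}, 122-142.
\item Capp\'e, O., A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz. 2013. Kullback--Leibler upper confidence bounds for optimal sequential allocation. {\it Annals of Statistics}, {\bf 41(3)}, 1516-1541.
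\item Chang, H. S., M. C. Fu, J. Hu, S. I. Marcus. 2005. An adaptive sampling algorithm for solving Markov decision processes. {\it Operations Research}, {\bf 53(1)}, 126-139.
\item Chen, Y., J. Lu. 2025. A characterization of sample adaptivity in UCB data. arXiv:2503.04855.
\item Cover, T. M., J. A. Thomas. 2006. {\it Elements of Information Theory}, 2nd edition. Wiley.
\item Dupuis, P., R. S. Ellis. 1997. {\it A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.
\item Fan, L., P. W. Glynn. 2021. The fragility of optimized bandit algorithms. arXiv:2109.13595.
\item Garivier, A., P. M\'enard, G. Stoltz. 2019. Explore first, exploit next: The true shape of regret in bandit problems. {\it Mathematics of Operations Research}, {\bf 44(2)}, 377-399.
\item Gill, R. D., B. Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. {\it Bernoulli}, {\bf 1(1-2)}, 59-79.
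\item Han, Q., K. Khamaru, C.-H. Zhang. 2024. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.
\item Hodges, J. L., E. L. Lehmann. 1970. Deficiency. {\it Annals of Mathematical Statistics}, {\bf 41(3)}, 783-801.
\item Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. {\it Annals of Statistics}, {\bf 15(3)}, 1091-1114.
\item Lai, T. L., H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. {\it Advances in Applied Mathematics}, {\bf 6(1)}, 4-22.
\item Lattimore, T., C. Szepesv\'ari. 2020. {\it Bandit Algorithms}. Cambridge University Press.
\item Lesnevski, V., B. L. Nelson, J. Staum. 2007. Simulation of coherent risk measures based on generalized scenarios. {\it Management Science}, {\bf 53(11)}, 1756-1769.
\item M\'enard, P., A. Garivier. 2017. A minimax and asymptotically optimal algorithm for stochastic bandits. arXiv:1702.07211.
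\item Nguyen, T. N., J. Barrett, K.-S. Jun. 2025. HAVER: Instance-dependent error bounds for maximum mean estimation and applications to Q-learning and Monte Carlo tree search. {\it Proceedings of Machine Learning Research}, {\bf 258}, 460-468.
\item Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. {\it Annals of Mathematical Statistics}, {\bf 41(5)}, 1397-1409.
\item Shin, J., A. Ramdas, A. Rinaldo. 2021. On the bias, risk, and consistency of sample means in multi-armed bandits. {\it SIAM Journal on Mathematics of Data Science}, {\bf 3(4)}, 1278-1300.
\item van Hasselt, H. 2013. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.
\item Wang, L., Y. Chen, J. Lu. 2026. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
\item Zhang, K., G. Liu, W. Shi. 2024. An upper confidence bound approach to estimating the maximum mean. arXiv:2408.04179.
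\end{hangref}

\end{document}
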